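\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Noisy Side Information: A Short Proof of the Information-Gain\\ and Regret Bounds for Alpha-Stable Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees in Bayesian optimization usually rest on a spectral or approximation-theoretic analysis of the kernel. We give a short, direct proof of the main theorem of Huang and Hua on the $\alpha$-stable (ALAS) kernel. We append a few noisy auxiliary measurements to the data and expand one covariance determinant in two orders. This gives information gain $\Oh(T^{1/(1+\alpha)})$ for $\alpha<2$, with no logarithmic factor, and $\Oh(\log^2T)$ for $\alpha=2$. We also prove both GP-UCB regret bounds in full, including $\Oh(\sqrt T\log T)$ at $\alpha=2$. The proof uses no eigenvalues, spectral densities or reproducing kernel Hilbert spaces.
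\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian optimization (BO) searches for the maximum of an expensive function using a Gaussian process (GP) model. The cost of the search over $T$ rounds is commonly measured through the maximum information gain $\gamma_T$ of the kernel. \citet{huang2026} introduced the ALAS kernels, whose roughness is set by a parameter $\alpha\in(0,2]$. Their main result, Theorem~4.2, bounds $\gamma_T$ and the cumulative regret in terms of $\alpha$.

Their argument goes from the tails of stable densities to Mercer eigenvalues by Widom's theorem, and then from eigenvalues to $\gamma_T$. The simplest alternative we know in the literature is that of \citet{janz2026}. It bounds an effective dimension by low-rank approximation at every noise level and integrates the result. For the regret at $\alpha=2$, the known proofs for the squared exponential (SE) kernel also require a theorem on the shape of a GP path near its maximum.

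\textbf{This work.}
We observe the function on an auxiliary grid, with noise as large as the change of the function between neighboring grid points. Each auxiliary reading predicts the next one to within its own noise, so each after the first carries only a constant amount of information. Once the grid has been read, little remains to be learned anywhere. These two observations prove the bound on $\gamma_T$ for $\alpha<2$.

Our contributions concern the proof; we do not claim the rates as new.

\textbf{Information gain from one determinant.}
A single inequality (Lemma~\ref{lem:side}) gives both bounds on $\gamma_T$. Each is obtained by applying it once, at one scale, with explicit linear predictors.

\textbf{Regret without curvature.}
At $\alpha=2$ we do not need the maximizer to be unique or the path to fall off quadratically around it. It is enough that a nonzero analytic function has finitely many zeros on a compact interval.

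Apart from elementary facts about Gaussian vectors and analytic functions, the only result we quote is Kolmogorov's continuity criterion. It supplies the continuous paths needed to define regret and to discretize the domain.

\section{Related Work}
\label{sec:related}

\paragraph{Information gain from eigenvalues.}
\citet{srinivas2010} bounded $\gamma_T$ through the spectrum of the kernel operator. \citet{vakili2021} obtained sharper rates by splitting the kernel into a low-rank part and a small remainder, assuming uniformly bounded eigenfunctions. \citet{huang2026} instead use the comparison $\lambda_i(K_A)\le T\lambda_i$ between the eigenvalues of a $T$-point Gram matrix and those of the operator. As written, this comparison fails: on $[0,1]$, the left sides sum to $Tk(0)$, whereas $\sum_{i\le T}\lambda_i<\sum_{i\ge1}\lambda_i=k(0)$. Our proof confirms their theorem without it.

\paragraph{Information gain from approximation.}
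The closest work is \citet{janz2026}, whose sharp general bounds imply our bounds on $\gamma_T$ and save a factor $\log\log T$ at $\alpha=2$. For the powered-exponential kernel, see also \citet{lee2025} and \citet{ma2026}. The proof of Janz et al.\ has three parts: a matrix inequality for the effective dimension, an integral identity over noise levels, and residual estimates from sampling inequalities or Chebyshev expansions. For ALAS, the third part could be replaced by the elementary estimates we use. Lemma~\ref{lem:side} replaces the first two. A low-rank bound applied directly to $\gamma_T$ would pay $\log T$ per grid point, where the lemma pays a constant.

\paragraph{Regret of GP-UCB.}
Lemma~\ref{lem:ucb} is the argument of \citet{srinivas2010}, restricted to a subset of rounds as in \citet{iwazaki2025}. We include its proof because the continuous-domain theorem of Srinivas et al.\ assumes differentiable paths, which excludes $\alpha<2$. At $\alpha=2$, their reduction turns $\gamma_T=\Oh(\log^2T)$ into regret $\Oh(\sqrt T\log^{3/2}T)$, so the rate stated by Huang and Hua needs a further argument. Building on \citet{scarlett2018}, \citet{iwazaki2025} proved $\Oh(\sqrt T\log T)$ for the SE kernel using the information gain of shrinking neighborhoods of the maximizer. \citet{takeno2026} simplified this analysis. We take from these papers both the localization and the splitting of rounds by the size of their regret. They rely on a unique maximizer with quadratic growth, which we replace by a factorization valid in one dimension.

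\paragraph{Classical ingredients.}
Lemma~\ref{lem:side} is the Gaussian form of the standard side-information inequality $I(f;y)\le I(f;Z)+I(f;y\mid Z)$. Describing a function on a grid by its successive increments is the device of \citet{kolmogorov1959} for the metric entropy of Lipschitz classes. The power-series expansion of the SE kernel is also well known \citep[e.g.,][]{steinwart2006}.

\section{Preliminaries}
\label{sec:prelim}

Let $\X=[0,L]$. The one-dimensional ALAS kernel is
\begin{equation}
\label{eq:kernel}
k(\tau)=w\exp(-|\tau/\ell|^\alpha)\cos(b\tau),\qquad w,\ell>0,\quad b\in\mathbb R,\quad \alpha\in(0,2],
\end{equation}
where $b/2\pi$ is the modulation frequency. We work in the Bayesian setting with fixed hyperparameters. Thus $f\sim\mathcal{GP}(0,k)$ and $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$, and $\sigma>0$. We write $r_t=\max_\X f-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

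\subsection{Gaussian Processes}

For centered, jointly Gaussian variables, conditional variances are deterministic and satisfy
\begin{align}
\Var(W\mid V)&=\min_a\E(W-a^\top V)^2, \label{eq:predict}\\
\det\Cov(V_1,\dots,V_n)&=\prod_{i=1}^n\Var(V_i\mid V_{<i}). \label{eq:chain}
\end{align}
These are least squares and the Gram--Schmidt formula for a Gram determinant. By \eqref{eq:predict}, the error of any linear predictor bounds the conditional variance, and further conditioning cannot increase it.

\begin{theorem}[Kolmogorov's criterion; {\citealp[Theorem 3.23]{kallenberg2002}}]
\label{thm:kolmogorov}
If a process on a compact interval satisfies $\E|f(x)-f(x')|^q\le C|x-x'|^{1+\epsilon}$ for some $q,\epsilon,C>0$, then it has a version whose paths are H\"older continuous of every order less than $\epsilon/q$.
\end{theorem}

\subsection{Information Gain and GP-UCB}

For $J\subseteq\X$, define
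\[
\gamma_T(J)=\sup_A\tfrac12\log\det(I+\sigma^{-2}K_A),\qquad \gamma_T=\gamma_T(\X),
\]
where $A$ ranges over lists of at most $T$ points of $J$ and $K_A$ is the Gram matrix. Requiring exactly $T$ distinct points gives the same $\gamma_T$, by \eqref{eq:chain} and continuity.

Given the first $t$ queries and observations, $f(x)$ is Gaussian with the usual posterior mean $\mu_t(x)$ and variance $\sigma_t^2(x)$. This variance depends only on the query locations. For $\delta\in(0,1)$, GP-UCB chooses
\begin{equation}
\label{eq:ucb}
x_t\in\arg\max_{x\in\X}\ \mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x),
\qquad \beta_t=2\log\big(6t^{2+4/\alpha}/\delta\big),
\end{equation}
taking the leftmost point in case of ties. The proofs apply equally to any larger nondecreasing schedule with $\beta_t=\Oh(\log t)$.

\section{Method}
\label{sec:method}

We record two properties of the kernel and then state the results. The proofs are in Appendix~\ref{app:proofs}.

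\subsection{Increments and Series Representation}

\paragraph{Increments.}
For $u\ge0$ we have $1-e^{-u}\cos\theta\le u+\theta^2/2$. Since $\alpha\le2$, it follows that for $x,x'\in\X$,
\begin{equation}
\label{eq:increment}
\E\big(f(x)-f(x')\big)^2=2k(0)-2k(x-x')\le c\,\Big|\frac{x-x'}{L}\Big|^{\alpha},
\qquad c:=2w(L/\ell)^\alpha+wb^2L^2.
\end{equation}
The increments are Gaussian, so Theorem~\ref{thm:kolmogorov} applies with $q=8/\alpha$ and $\epsilon=3$. We use the continuous version of $f$. For an almost surely finite random variable $H$, it satisfies
\begin{equation}
\label{eq:holder}
|f(x)-f(x')|\le H\,|(x-x')/L|^{\alpha/4}\qquad(x,x'\in\X).
\end{equation}

\paragraph{The Gaussian boundary.}
When $\alpha=2$, we may take
\begin{equation}
\label{eq:series}
f(x)=\sum_{j\ge0}a_j(x)\,(\xi_j\cos bx+\xi_j'\sin bx),\qquad
a_j(x)=\sqrt w\,e^{-x^2/\ell^2}\frac{(\sqrt2\,x/\ell)^j}{\sqrt{j!}},
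\end{equation}
with independent standard normal $\xi_j,\xi_j'$. Indeed, $\sum_ja_j(x)a_j(x')=we^{-(x-x')^2/\ell^2}$, so the covariance is \eqref{eq:kernel}. For every integer $M\ge1$, the sum $\sum_j(|\xi_j|+|\xi_j'|)M^j/\sqrt{j!}$ has finite mean. Hence $f$ is almost surely an entire function.

\subsection{Learning Complexity: Side Information and Regret}

The first lemma bounds $\gamma_T$ by the information in some auxiliary readings plus the variance they leave unexplained. The readings exist only in the analysis.

\begin{lemma}[Side information]
\label{lem:side}
Let $U_1,\dots,U_n$ be centered and jointly Gaussian with $f$. Let $Z_i=U_i+\eta_i$, where the $\eta_i\sim\mathcal N(0,s_i)$, $s_i>0$, are independent of each other and of $(f,U)$. If $\Var(f(x)\mid Z)\le v$ for all $x\in J$, then
\[
2\gamma_T(J)\le\sum_{i=1}^n\log\frac{\Var(Z_i\mid Z_{<i})}{s_i}+\frac{Tv}{\sigma^2}.
\]
\end{lemma}

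The second lemma converts information gain into squared regret.

\begin{lemma}[Squared regret]
\label{lem:ucb}
With probability at least $1-\pi^2\delta/12$, GP-UCB satisfies, for all $T$ and all intervals $J\subseteq\X$ simultaneously,
\[
Q_T(J):=\sum_{t\le T:\ x_t\in J}r_t^2\ \le\ 16(w+\sigma^2)\,\beta_T\,\gamma_T(J)+4H^2 .
\]
\end{lemma}

Together they give Theorem~4.2 of \citet{huang2026}, with the logarithmic factors made explicit.

\begin{theorem}[Information gain and regret]
\label{thm:main}
Consider the kernel \eqref{eq:kernel} on $[0,L]$ and the algorithm \eqref{eq:ucb}. If $\alpha\in(0,2)$, then
\[
\gamma_T=\Oh\big(T^{\frac1{1+\alpha}}\big),\qquad
R_T=\Oh\big(\sqrt{T\gamma_T\log T}\big)=\Oh\big(T^{\frac12+\frac1{2(1+\alpha)}}\sqrt{\log T}\big).
\]
If $\alpha=2$, then
\[
\gamma_T=\Oh(\log^2T),\qquad R_T=\Oh(\sqrt T\log T).
\]
The regret bounds hold with probability at least $1-\delta$, for all $T\ge2$ simultaneously. The implied constants depend only on $w,\ell,b,\alpha,L,\sigma$ and, for regret, on $\delta$.
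\end{theorem}

\subsection{Multi-dimensional Inputs}

Lemma~\ref{lem:side} does not use the structure of the domain, so it also covers the two multi-dimensional kernels of Huang and Hua.

\begin{corollary}[ALAS-Sep and ALAS]
\label{cor:multi}
On $[0,L]^d$, a sum $\sum_jk_j(\tau_j)$ of kernels \eqref{eq:kernel} with exponents $\alpha_j$ has $\gamma_T=\Oh(\sum_jT^{1/(1+\alpha_j)})$. The kernel $w\exp(-\sum_j|\tau_j/\ell_j|^\alpha)\cos(b^\top\tau)$ has $\gamma_T=\Oh(T^{d/(d+\alpha)})$.
\end{corollary}

\section{Conclusion}

The information gain of ALAS can be bounded directly from the formula for the kernel. The increment bound \eqref{eq:increment} suffices for $\alpha<2$, and the exponential series suffices for $\alpha=2$. The same series makes the paths analytic, which gives the finer regret bound. As in \citet{iwazaki2025}, we do not quantify how the regret constant depends on $\delta$. As in the original theorem, the hyperparameters are fixed, so the effect of re-estimating them during the search is not covered.

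\appendix
\section{Appendix: Proofs}
\label{app:proofs}

\subsection{The Side-Information Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:side}]
Fix a list $A$ of $T'\le T$ points in $J$. Let $y$ be the observations at $A$, with noise independent of $(f,U,\eta)$. Expanding by \eqref{eq:chain} in two orders gives
\[
\det(K_A+\sigma^2I)\prod_{i=1}^ns_i\ \le\ \det\Cov(y,Z)\ \le\ (\sigma^2+v)^{T'}\prod_{i=1}^n\Var(Z_i\mid Z_{<i}).
\]
On the left, $y$ comes first, and each $Z_i$ retains at least the variance of its independent noise. On the right, $Z$ comes first, and each $y_t$ retains at most $\Var(y_t\mid Z)\le\sigma^2+v$. Divide by $\sigma^{2T'}\prod_is_i$, take logarithms, and use $\log(1+u)\le u$.
\end{proof}

\subsection{Information Gain for the 1D ALAS Component}
\label{app:gain}

\begin{proof}[Proof of the information-gain bounds in Theorem~\ref{thm:main}]
\textbf{Case $\alpha<2$.}
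Take $U_i=f(iL/n)$ and $s_i=s:=cn^{-\alpha}$ for $i=1,\dots,n$. By \eqref{eq:increment},
\[
\E(Z_i-Z_{i-1})^2\le3s\quad(i\ge2),\qquad \min_i\E(f(x)-Z_i)^2\le2s\quad(x\in\X).
\]
Also $\Var(Z_1)=w+s$. By \eqref{eq:predict} and Lemma~\ref{lem:side},
\begin{equation}
\label{eq:rough}
2\gamma_T\le\log(1+wn^\alpha/c)+n\log3+2c\sigma^{-2}Tn^{-\alpha}.
\end{equation}
Choosing $n=\lceil T^{1/(1+\alpha)}\rceil$ gives $\gamma_T=\Oh(T^{1/(1+\alpha)})$.

\medskip\noindent\textbf{Case $\alpha=2$.}
Let $J$ be an interval of length $\rho$. By stationarity we may assume $J=[0,\rho]$. Take for $U$ the $2m$ coefficients $\xi_j,\xi_j'$ with $j<m$ in \eqref{eq:series}, and set $s_i=1/T$. Then $\Var(Z_i\mid Z_{<i})/s_i=1+T$.

Predict $f(x)$ by the terms $j<m$ of \eqref{eq:series}, with $Z$ in place of $U$. With $u=2x^2/\ell^2$ we have $a_j(x)^2=we^{-u}u^j/j!$. Since $(m+i)!\ge m!\,i!$, the mean squared error is
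\[
\frac1T\sum_{j<m}a_j(x)^2+\sum_{j\ge m}a_j(x)^2\le\frac wT+\frac{wu^m}{m!}.
\]
Lemma~\ref{lem:side} now gives, for every integer $m\ge1$,
\begin{equation}
\label{eq:smooth}
\gamma_T(J)\le m\log(1+T)+\frac{w}{2\sigma^2}\left(1+T\,\frac{(2\rho^2/\ell^2)^m}{m!}\right).
\end{equation}
Take $\rho=L$ and $m=\lceil\log T\rceil$. As $T\le e^m$, the bracket is at most $1+\exp(2eL^2/\ell^2)$. Hence $\gamma_T=\Oh(\log^2T)$.
\end{proof}

\subsection{Regret for the 1D ALAS Component}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Let $N_t=\lceil t^{4/\alpha}\rceil$ and $D_t=\{iL/N_t:1\le i\le N_t\}\cup\{x_t\}$. This set is determined by the first $t-1$ rounds and has at most $3t^{4/\alpha}$ points. A standard normal variable exceeds $\sqrt\beta$ in absolute value with probability at most $e^{-\beta/2}$. Conditioning on the past and taking a union bound, we obtain
\[
|f(x)-\mu_{t-1}(x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(x)\qquad\text{for all }t\ge1,\ x\in D_t,
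\]
except with probability at most $\sum_t\delta/(2t^2)=\pi^2\delta/12$. On this event, take $z\in D_t$ within $L/N_t$ of a maximizer of $f$. By \eqref{eq:holder} and \eqref{eq:ucb},
\[
\max_\X f-H/t\le f(z)\le\mu_{t-1}(x_t)+\sqrt{\beta_t}\,\sigma_{t-1}(x_t)\le f(x_t)+2\sqrt{\beta_t}\,\sigma_{t-1}(x_t).
\]
Thus $r_t^2\le8\beta_T\sigma_{t-1}^2(x_t)+2H^2/t^2$ for $t\le T$.

The rest of the argument holds for every fixed query sequence and every $J$. Let $v_t\le w$ be the posterior variance at $x_t$ computed from only the earlier queries in $J$. Then
\[
\sigma_{t-1}^2(x_t)\le v_t\le(w+\sigma^2)\log(1+v_t/\sigma^2),
\]
by \eqref{eq:predict} and $\log(1+u)\ge u/(1+u)$. By \eqref{eq:chain}, the sum of these logarithms over $t\le T$ with $x_t\in J$ is $\log\det(I+\sigma^{-2}K_A)\le2\gamma_T(J)$, where $A$ lists those queries. Summing the bounds on $r_t^2$ and using $\sum_tt^{-2}\le2$ proves the lemma.
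\end{proof}

\begin{proof}[Proof of the regret bounds in Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:ucb}. Until the last step, constants may depend on the path $f$.

\medskip\noindent\textbf{Case $\alpha<2$.}
By Cauchy--Schwarz and $\gamma_T\ge\gamma_1>0$,
\[
R_T\le\sqrt{T\,Q_T(\X)}=\Oh\big(\sqrt{T\gamma_T\log T}\big).
\]
Substituting the bound on $\gamma_T$ gives the stated rate.

\medskip\noindent\textbf{Case $\alpha=2$.}
Almost surely $f$ is entire. It is also almost surely nonconstant, because $f(L)-f(0)$ is Gaussian with positive variance. Hence $g=\max_\X f-f$ has finitely many zeros $z_1,\dots,z_p$ in $\X$, listed with multiplicity, and $p\ge1$. The quotient $g(x)/\prod_i(x-z_i)$ extends to a continuous function with no zero on $\X$. So, for some $\kappa>0$,
\[
g(x)\ge\kappa\prod_{i=1}^p|x-z_i|\ge\kappa\min_i|x-z_i|^p\qquad(x\in\X).
\]
Every query with $r_t\le T^{-1/4}$ therefore lies in one of $p$ intervals $J_1,\dots,J_p\subseteq\X$ of length $\Oh(T^{-1/(4p)})$. Taking $m=2p$ in \eqref{eq:smooth} gives $\gamma_T(J_i)=\Oh(\log T)$. Lemma~\ref{lem:ucb} holds for all intervals at once, including these $f$-dependent ones, so
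\[
Q_T(J_i)=\Oh(\log^2T),\qquad Q_T(\X)=\Oh(\log^3T).
\]
Apply Cauchy--Schwarz to the rounds with $r_t\le T^{-1/4}$, and use $r_t\le T^{1/4}r_t^2$ for the others:
\[
R_T\le\Big(T\sum_{i=1}^pQ_T(J_i)\Big)^{1/2}+T^{1/4}Q_T(\X)
=\Oh\big(\sqrt T\log T+T^{1/4}\log^3T\big)=\Oh(\sqrt T\log T).
\]

\medskip\noindent\textbf{Deterministic constants.}
In either case, let $S$ be the supremum over $T\ge2$ of $R_T$ divided by the claimed rate. We have shown that $\Pr(S<\infty)\ge1-\pi^2\delta/12>1-\delta$. Hence $\Pr(S\le C)\ge1-\delta$ for some deterministic $C$. It depends only on the law of $S$, which is fixed by the parameters listed in the theorem.
\end{proof}

\subsection{Information Gain for ALAS-Sep and ALAS}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
For the sum kernel, $f(x)=\sum_jf_j(x_j)$ with independent components. Reveal for each $f_j$ the noisy grid of Appendix~\ref{app:gain}, with $n_j=\lceil T^{1/(1+\alpha_j)}\rceil$ points. The prediction errors of the components are independent, so their variances add. Lemma~\ref{lem:side} then bounds $2\gamma_T$ by the sum of the $d$ right-hand sides of \eqref{eq:rough}.

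For the second kernel, the calculation in \eqref{eq:increment} gives $\E(f(x)-f(x'))^2\le c\,\|(x-x')/L\|_\infty^\alpha$ for a new constant $c$. List the grid $\{L/n,2L/n,\dots,L\}^d$ in snake order, so that consecutive points are neighbors. Then \eqref{eq:rough} holds with $n^d\log3$ in place of $n\log3$. Take $n=\lceil T^{1/(d+\alpha)}\rceil$.
\end{proof}

\end{document}
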